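# Nearly Tight Worst-Case Sweep Counts for Equilibrium Thermodynamic Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

A thermodynamic block evaluates $\operatorname{sign}(K\tanh h+c)$ by equilibrating an Ising machine and taking the sign of each output spin's time average. We ask how few Gibbs sweeps this can take. Suppose $K$ has rows of norm at most one and operator norm $\kappa\ge1$, and outputs with margin at least $\varepsilon$ must be read reliably. On some blocks, Moore's temperature-gradient mapping needs $\Omega(\kappa^2/\varepsilon^3)$ sweeps. For every block, we construct a wider bipartite machine, with the same sampler and readout, that needs $\tilde O(\kappa/\varepsilon^2)$ sweeps on all but a small fraction of any given input distribution with bounded output pre-activations. We then prove a worst-case lower bound of $\Omega(\kappa/(A^2\varepsilon^2))$ for equilibrated machines with this readout, regardless of size, graph or couplings. Here $A$ is the total strength with which a hidden pre-activation is applied, and $A\varepsilon$ must be small. Our machine has logarithmic $A$. In the same regime we determine the tradeoff between sweeps and mixing time up to logarithmic factors: a fast worst-case readout requires a slowly mixing machine.

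## 1 Introduction

Information in a neural network flows in one direction. Couplings in an Ising machine act in both. When an output spin reads a hidden spin it also pushes on it, and a hidden spin with many readers is pushed by all of them.

Moore et al. [1] run deep convolutional networks on Ising machines by weakening the output couplings by a factor $\delta$, called the temperature gradient. This reduces the *thermal error* caused by backward coupling. It also weakens the signal, so that the *stochastic error* after $G$ sweeps scales as $1/(\delta\sqrt G)$ in their model. Their inference schedules balance these two errors. It is natural to ask which part of the resulting cost comes from the temperature gradient, and which part comes from computing with Boltzmann averages at all.

### 1.1 Main Contributions

We answer this question for a single block, in the worst case and up to logarithmic factors.

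First, thermal error can be removed. Unread spins can cancel the backward coupling, and a nearly critical hidden layer can amplify the signal. For inputs with bounded output pre-activations, apart from a small exceptional set, this gives $\tilde O(\kappa/\varepsilon^2)$ sweeps (Theorem 3). The temperature gradient can require $\Omega(\kappa^2/\varepsilon^3)$ (Proposition 5).

Second, the remaining factor $\kappa$ is forced by equilibrium. For small margins, an equilibrated Ising machine with logarithmic input gain and average-and-sign readout cannot improve on it by more than logarithmic factors (Theorem 4). A sampler with one-way couplings avoids the factor entirely.

Third, fast mixing has a cost. The analysis in [1] aims at autocorrelation times near one. Under the same hypotheses, a machine with mixing time $T$ needs about $\kappa^2/(T\varepsilon^2)$ sweeps in the worst case. Our construction follows this curve up to $T\approx\kappa$.

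### 1.2 Relation to Previous Work

The closest works are [1] and its precursor [2], which proves that the output signs become correct as $\delta\to0$. Neither bounds the cost of other mappings. Amico et al. [3] compile stochastic programs to Ising machines variationally and bound how the resulting errors accumulate.

Physics has long studied the limits of equilibrium readouts. Govern and ten Wolde [4] bound the precision of equilibrium sensing networks. Odajima and Dechant [5] bound the Fisher information of a coupled meter and of time averages. Wang et al. [6] show that criticality concentrates the information of many sensors into one readout. Our bound concerns the opposite geometry, in which one signal must reach many readouts. It resembles the balance of imprecision and back-action in the standard quantum limit [7], and it uses a change of path measure as in the fluctuation–response inequality [8]. We know of no earlier bound with this dependence on fan-out.

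The construction borrows several tools. Binary units with shared weights and staggered biases appear in Nair and Hinton [9]. Their link with discrete Gaussians is the Jacobi triple product; see [10]. Completing a contraction to an isometry is the classical dilation trick, and Lemma 1 uses a Bernstein–Szegő polynomial. The mixing proof adapts the argument of Bauerschmidt and Bodineau [11]; related estimates for block dynamics are due to Caputo, Chen and Parisi [12].

## 2 Architecture

### 2.1 The Block in Feed-Forward Mode

A block with $n$ hidden neurons and $m$ outputs computes the signs of
$$z=K\tanh h+c,\qquad K\in\mathbb R^{m\times n}.$$
In the notation of [1], $h=z_1$, $K=K_2\operatorname{diag}(a_{\rm mid})$, and $c$ collects the skip path and offsets. Both $h$ and $c$ are affine in the pinned spins, and we call $(h,c)$ the input.

Rescaling an output does not change its sign, so we assume that the rows of $K$ have Euclidean norm at most one. Set $\kappa=\max(1,\|K\|)\le\sqrt m$. Our hard example is the **star**
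$$z_i=\tanh h+c_i,\qquad i=1,\dots,m,$$
for which $n=1$ and $\kappa=\sqrt m$.

### 2.2 The Block as an Ising Machine

A *machine* is any finite Ising system whose couplings do not depend on the input and whose fields have the form $b_0+Uh+Vc$. It has $m$ distinct output spins $y_1,\dots,y_m$. We write $\pi$ for its Boltzmann distribution and $\langle\cdot\rangle$ for averages under $\pi$.

The *gain* $A$ is the largest $\ell^1$ norm of a column of $U$. The temperature-gradient machine of [1] has energy $-h\cdot s-\delta\,y\cdot(Ks+c)$ with $\delta\in(0,1]$, so its gain is one. The gain must be counted because one could otherwise give every output a private copy of the hidden layer.

### 2.3 Gibbs Sampling

A sweep resamples each spin once from its conditional distribution, in a fixed order. Red-black sampling is a special case. After $G_b$ burn-in sweeps, the machine averages $y_i$ over $G$ further sweeps. It outputs the sign of this average, which we call $S_i$. The mixing time $T\ge1$ is the number of sweeps needed to come within total variation $1/4$ of $\pi$ from every state.

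Fix a margin $\varepsilon\in(0,1/2]$. The machine is **$p$-correct** on an input if both of the following hold:

- After burn-in, its law is within total variation $p$ of $\pi$.
- With probability at least $1-p$, $\operatorname{sign}S_i=\operatorname{sign}z_i$ for all $i$ with $|z_i|\ge\varepsilon$.

For the lower bounds, we call a machine **reliable** on an input if at least one of the following holds:

1. It is $p$-correct for some $p\le1/(800G)$.
2. Started from $\pi$, it satisfies $\operatorname{sign}(z_i)\,\mathbb ES_i\ge\sqrt{\operatorname{Var}S_i}$ whenever $|z_i|\ge\varepsilon$.

In the Gaussian error model of [1], the second condition corresponds to an error probability of at most about 16% per spin.

## 3 Compiling a Block

Fix $M\ge1$, $p\in(0,1/2)$, and a distribution $\mathcal D$ on inputs with $\|z\|_\infty\le M$. Choose a *susceptibility* $\chi\in[1,\kappa]$. With $C_0$ a large absolute constant, set
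$$\Gamma=\frac{2(m+n)M}{\varepsilon p},\quad L=\lceil C_0\log\Gamma\rceil,\quad \Delta=\frac1L,\quad R=2L,\quad \rho=2R^{3/2}.$$
The notation $\tilde O$ hides powers of $L$. A quantity is *negligible* if its modulus is at most $\Gamma^Ce^{-L/C}$ for an absolute constant $C$ independent of $C_0$. Multiplication by fixed powers of $\Gamma$ and $L$ preserves negligibility. By choosing $C_0$ last, we can make each negligible quantity below smaller than any fixed power of $1/\Gamma$.

The two lemmas of this section are proved in Appendix A.

### 3.1 Symmetrizing the Hidden Noise

An output spin applies $\tanh$ to a noisy field, and skewed noise can change the sign of its mean. We remove the skew by splitting each hidden neuron into weighted copies.

**Lemma 1.** *There is $\gamma\in\mathbb R^R$ with $|\gamma|\le\rho$, $\sum_k\gamma_k=1$, and $\sum_k\gamma_k^l=0$ for every odd $l$ with $3\le l<R$.*

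Replace neuron $j$ by $R$ copies with the same field $h_j$ and outgoing weights $\gamma_kK_{ij}$. The new block $(K',h')$ has $n'=nR$ hidden neurons and the same $z$. The rows of $K'$ have norm at most $\rho$, and $\|K'\|\le\rho\kappa$. Write $t=\tanh h'$.

### 3.2 Unread Outputs

We add $n'$ outputs that are never read. For an orthogonal matrix $O$, let
$$Q=\begin{pmatrix}Q_1\\Q_2\end{pmatrix},\qquad Q_1=\frac{K'}{\rho\kappa},\qquad Q_2=O\,(I-Q_1^\top Q_1)^{1/2}.$$
Then $Q^\top Q=I$, and the rows of $Q$ have norm at most one.

Call an input *good* if $\|z\|_\infty\le M$ and $\|Q_2t\|_\infty\le L$. For Haar-random $O$, the vector $Q_2t$ is uniform on a sphere of radius at most $\sqrt{n'}$. Each coordinate therefore exceeds $L$ in modulus with probability at most $2e^{-L^2/2}$. By averaging, we can fix $O$ so that good inputs have $\mathcal D$-probability at least $1-p$.

### 3.3 Ladders

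Let $D=M+2\sqrt\chi L$ and $r=\lceil L(D+L)+L^3\rceil$. A *ladder* consists of mutually uncoupled spins $\sigma_{-r},\dots,\sigma_r$, with bias $-l\Delta^2/2$ on $\sigma_l$. Its *value* is
$$X=\frac\Delta2\sum_l\sigma_l\ \in\ \mathbb L:=\Delta\left(\mathbb Z+\tfrac12\right).$$
Within its range, a ladder behaves like a Gaussian unit.

**Lemma 2.**

*(a) The total Boltzmann weight of the configurations with value $X$ is proportional to $e^{-X^2/2}B(X)$. Here $B:\mathbb L\to[0,1]$ is log-concave with interval support, and $1-B(X)$ is negligible for $|X|\le D+L$.*

*(b) The function $\Theta(u)=\frac{\Delta}{\sqrt{2\pi}}\sum_{X\in\mathbb L}e^{-(X-u)^2/2}B(X)$ is at most $1+e^{-L}$, and $1-\Theta(u)$ is negligible for $|u|\le D$.*

*(c) For all $u\in\mathbb R$ and $\omega\in[1,2]$, the law proportional to $e^{uX-\omega X^2/2}B(X)$ has variance at most $1/\omega+O(e^{-L})$.*

### 3.4 The Hamiltonian

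For each of the $n'$ neurons, the hidden layer has one spin $s_j$ and one ladder with value $a_j$. For each row of $Q$, the output layer has one ladder with value $b_i$. Set
$$\alpha=\sqrt{1-\frac1\chi},\quad \beta=\frac1{3\sqrt\chi},\quad v=\alpha a+\beta s,\quad \lambda=\frac{\sqrt\chi}{3\rho\kappa},\quad f=\binom{\lambda c}{0}.$$
The energy $H$ is given by
$$-H=h'\cdot s+b\cdot(Qv+f)-f\cdot Qv+(\text{ladder bias terms}).\tag{1}$$
This is a bipartite Ising system with gain $R$ and couplings of modulus less than one. Each sweep updates the hidden layer and then the output layer. For $i\le m$, the output $y_i$ is the middle spin of ladder $b_i$.

## 4 Results

| Machine | Gain | Mixing time | Sweeps |
|---|---|---|---|
| Temperature gradient, any $\delta$ | $1$ | any | $\Omega(\kappa^2/\varepsilon^3)$ on the star |
| Section 3 with $\chi=1$ | $O(L)$ | $O(L)$ | $\tilde O(\kappa^2/\varepsilon^2)$ |
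| Section 3 with $\chi=\kappa$ | $O(L)$ | $O(\kappa L)$ | $\tilde O(\kappa/\varepsilon^2)$ |
| Any machine with $A\varepsilon\le1/500$ | $A$ | $T$ | $\Omega\big(\max(\kappa,\kappa^2/T)/(A\varepsilon)^2\big)$ on the star |

The precise statements are as follows.

**Theorem 3.** *For every block and all $\varepsilon,p,M,\mathcal D,\chi$ as above, the machine (1) has $\tilde O((m+n)(M+\sqrt\chi))$ spins, gain $2L$, and mixing time $O(\chi L)$. From any initial state, it is $p$-correct on a set of inputs of $\mathcal D$-probability at least $1-p$, with*
$$G_b=O(\chi L),\qquad G=O\!\left(\frac{L^7\kappa^2}{\chi\,\varepsilon^2}\right).$$

**Theorem 4.** *Let $w=\operatorname{artanh}\varepsilon$. Suppose a machine for the star has gain $A$ with $A\varepsilon\le1/500$ and is reliable on both inputs $(h,c)=(\pm w,0)$. Let $T$ be its mixing time on $(w,0)$. Then*
$$G\ \ge\ \frac{\max(\kappa,\ \kappa^2/T)}{30000\,A^2\varepsilon^2}.$$

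**Proposition 5.** *Let $m\ge2$ and $\delta\in(0,1]$. If the temperature-gradient machine for the star is reliable on the input $h=-w$, $c=(0,1,\dots,1)$, then $G\ge\kappa^2/(576\,\varepsilon^3)$.*

To compare these statements, apply Theorem 3 to the star with $M=1$. Take $\mathcal D$ uniform on the three inputs above, and take $p$ to be a sufficiently high fixed power of $\varepsilon/m$. The resulting machine is reliable on all three inputs. If $\varepsilon$ is at most a small constant times $1/\log(2m)$, Theorem 4 applies to it. The two theorems then agree up to logarithmic factors for every $\chi\in[1,\kappa]$.

## 5 The Cost of Equilibrium

The idea is that a reliable readout must tolerate weak extra fields on the output spins, since $G$ sweeps are too few to detect them. But outputs that respond to a common input must fluctuate together in equilibrium, which makes them very sensitive to a common field.

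### 5.1 Tolerance to Weak Fields

Let $\psi$ be a function of the spins which changes by at most $\ell_k$ when spin $k$ flips. Let $\pi'\propto\pi e^\psi$. Write $P$ and $P'$ for the laws of the full update histories of the Gibbs samplers for $\pi$ and $\pi'$, run in the same order.

**Lemma 6.** *Over $G$ sweeps from a common initial law,*
$$\mathbb E_P(dP'/dP)^2\le\exp\Big(\frac G4\sum_k\ell_k^2\Big).$$
*If $|\psi|\le1$ and the samplers start from $\pi$ and $\pi'$ respectively, the bound holds with an extra factor $e^2$.*

*Proof.* At an update of spin $k$, the two log-odds differ by some $x$ with $|x|\le\ell_k$. Let $\Lambda$ be the cumulant generating function of the unperturbed outcome, coded in $\{0,1\}$, so that $\Lambda''\le1/4$. The likelihood ratio of this update has conditional second moment
$$e^{\Lambda(2x)-2\Lambda(x)}\le e^{\ell_k^2/4}.$$
Multiply over the updates. For the last claim, $d\pi'/d\pi\le e^2$ gives $\langle(d\pi'/d\pi)^2\rangle\le e^2$. ∎

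Call $\psi$ *weak* if $|\psi|\le1$ and $G\sum_k\ell_k^2\le4$. Write $\mu_i=\langle y_i\rangle$.

**Lemma 7.** *Suppose the machine is reliable on an input with $z_i\ge\varepsilon$. Then $\mu_i\ge1/(12\sqrt G)$, and $\langle y_i\rangle_{\pi'}\ge-8\mu_i$ for every weak $\psi$. The same holds for $-y_i$ if $z_i\le-\varepsilon$.*

*Proof.* Start the sampler from $\pi$, and let $S_i^-=\max(-S_i,0)$. Under the first reliability condition, $\mathbb E(S_i^-)^2\le2p\le1/(400G)$. Under the second, $\mu_i\ge0$ and $\mathbb E(S_i^-)^2\le\operatorname{Var}S_i\le\mu_i^2$.

The perturbed sampler started from $\pi'$ is stationary, so $\langle y_i\rangle_{\pi'}=\mathbb E_{P'}S_i\ge-\mathbb E_{P'}S_i^-$. Cauchy–Schwarz, Lemma 6 and $e^{3/2}<5$ give
$$\langle y_i\rangle_{\pi'}\ge-5\max(\mu_i,0)-\frac1{4\sqrt G}.\tag{2}$$

Suppose $\mu_i<1/(12\sqrt G)$. The right side of (2) then exceeds $-2/(3\sqrt G)$. For the weak perturbation $\psi=-y_i/\sqrt G$, the left side equals
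$$\tanh\Big(\operatorname{artanh}\mu_i-\frac1{\sqrt G}\Big)\le-\tanh\frac{0.9}{\sqrt G}\le-\frac{0.7}{\sqrt G}.$$
This contradiction proves the first claim. Substituting it into (2) proves the second. ∎

### 5.2 Proof of Theorem 4

Let $\pi$ and $\pi_-$ correspond to the inputs $(w,0)$ and $(-w,0)$. Put $\bar y=\frac1m\sum_iy_i$ and $\mu=\langle\bar y\rangle$. By Lemma 7,
$$\mu\ge\frac1{12\sqrt G},\qquad\langle\bar y\rangle_{\pi_-}\le0.\tag{3}$$

The two energies differ by at most $2Aw$ in every state, and $w\le1.1\varepsilon$. Hence
$$\left|\frac{d\pi_-}{d\pi}-1\right|\le\theta:=e^{4Aw}-1\le5A\varepsilon\le\frac1{100}.$$
For every real $x$ it follows that
$$\mu\le\Big\langle(\bar y-x)\Big(1-\frac{d\pi_-}{d\pi}\Big)\Big\rangle\le\theta\,\langle|\bar y-x|\rangle.\tag{4}$$

**The bound by $\kappa$.** Let $\tau=\sqrt{m/G}$, and let $\psi$ be $-\tau\bar y$ clipped to $[-1,1]$. We may take $\ell_k=2\tau/m$ on the $m$ output spins and $\ell_k=0$ elsewhere, so $\psi$ is weak. Averaging Lemma 7 over the outputs gives
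$$\langle\bar ye^\psi\rangle=\langle e^\psi\rangle\,\langle\bar y\rangle_{\pi'}\ge-8e\mu\ge-22\mu.$$
In every state,
$$\bar y\,(1-e^\psi)\ge\tfrac12|\bar y|\min(\tau|\bar y|,1)\ge\frac{\tau\bar y^2}{2(1+\tau|\bar y|)}.$$
The last expression is convex in $|\bar y|$. With $d=\langle|\bar y|\rangle$, Jensen's inequality and (4) yield
$$\frac{\tau d^2}{1+\tau d}\le46\mu\le46\,\theta d.$$
Since $46\theta<1/2$, this implies $\tau d\le92\theta$. By (3) and (4),
$$\frac{\sqrt m}{12G}\le\tau\mu\le\theta\tau d\le92\theta^2.$$
Therefore $G\ge\sqrt m/(27600A^2\varepsilon^2)$.

**The bound by $\kappa^2/T$.** Take $\psi=x\,m\bar y$ with $x\downarrow0$. Let $F$ and $F'$ be the $T$-sweep kernels for $\pi$ and $\pi'$. The kernel $F$ contracts total variation by a factor $1/2$. Therefore
$$\|\pi'-\pi\|_{\rm TV}\le\|\pi'F'-\pi'F\|_{\rm TV}+\tfrac12\|\pi'-\pi\|_{\rm TV}.$$
By Lemma 6 and Cauchy–Schwarz, the first term on the right is at most $\frac12(e^{Tmx^2}-1)^{1/2}$. Also,
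$$\|\pi'-\pi\|_{\rm TV}=\tfrac12xm\langle|\bar y-\mu|\rangle+O(x^2).$$
Dividing by $x$ and taking the limit gives $\langle|\bar y-\mu|\rangle\le2\sqrt{T/m}$. Now (3) and (4) give $GT\ge m/(14400A^2\varepsilon^2)$. ∎

### 5.3 Proof of Proposition 5

Summing out the other outputs gives
$$\langle y_1\rangle=\tanh\delta\cdot\tanh\Big(-w+\frac{m-1}2\log\cosh2\delta\Big)\ge-\delta\varepsilon.$$
Since $z_1=-\varepsilon$, Lemma 7 requires $\langle y_1\rangle\le-1/(12\sqrt G)$. Thus $G\ge1/(144\delta^2\varepsilon^2)$.

The mean is negative only if $(m-1)\log\cosh2\delta<2w$. For $\delta\le1$ we have $\log\cosh2\delta\ge1.3\delta^2$, so $\delta^2\le4\varepsilon/m$. The two bounds together prove the claim. ∎

## 6 Analysis of the Compiled Block

We now prove Theorem 3. The spin count and gain follow from the construction. Fix a good input.

We will use a consequence of Poisson summation. For any $x_0$, any spacing $0<d\le2\Delta$, and complex $\tau$ with $|\operatorname{Im}\tau|\le1$,
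$$\Big|\frac{d\,e^{-\tau^2/2}}{\sqrt{2\pi}}\sum_{x\in x_0+d\mathbb Z}e^{\tau x-x^2/2}-1\Big|\le\sum_{k\ne0}e^{-2\pi^2k^2/d^2+2\pi|k|/d}\le e^{-L}.\tag{5}$$

### 6.1 Cancelling the Backward Coupling

Put $u=Qv+f$. By Lemma 2, summing over the output layer in (1) produces a constant times $e^{|u|^2/2}\prod_i\Theta(u_i)$. Because $Q$ is an isometry,
$$\tfrac12|u|^2-f\cdot Qv=\tfrac12|v|^2+\tfrac12|f|^2.$$
This expression couples no two distinct neurons. Since $s_j^2=1$, we also have
$$-\tfrac12a_j^2+\tfrac12v_j^2=-\frac{(a_j-\chi\alpha\beta s_j)^2}{2\chi}+\text{const}.$$
The equilibrium law of $(s,a)$ is therefore proportional to
$$\nu(s,a)\prod_jB(a_j)\prod_i\Theta(u_i),\tag{6}$$
where $\nu$ is the product measure on $(\{\pm1\}\times\mathbb L)^{n'}$ given by
$$\nu(s,a)\propto\prod_je^{h'_js_j-g_j^2/2},\qquad g_j=\frac{a_j-\chi\alpha\beta s_j}{\sqrt\chi}.$$

Since $\mathbb L=-\mathbb L$, the sum of $e^{-g_j^2/2}$ over $a_j$ does not depend on $s_j$. Hence $\mathbb E_\nu s_j=t_j$ exactly. Direct substitution gives
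$$v=\frac{\sqrt\chi}3\,\zeta,\qquad \zeta=s+3\alpha g.$$
For $i\le m$ we then have
$$u_i=\lambda(z_i+\xi_i),\qquad \xi=K'(\zeta-t).$$

Let $|q|\le1$ and $\tau\in\mathbb R$. By (5), applied conditionally on $s$, and Hoeffding's lemma, $\mathbb E_\nu e^{\tau q\cdot(\zeta-t)}\le2e^{5\tau^2}$. Thus
$$\nu\big(|q\cdot(\zeta-t)|\ge x\big)\le4e^{-x^2/20}.\tag{7}$$
Likewise, $\nu(|g_j|\ge L)$ is negligible.

Outside an event of negligible $\nu$-probability, we therefore have $\|g\|_\infty\le L$ and $\|Q(\zeta-t)\|_\infty\le L$. For a good input, these bounds imply $\|a\|_\infty\le D$ and $\|u\|_\infty\le D$. By Lemma 2, the factor multiplying $\nu$ in (6) then differs negligibly from one. It never exceeds $(1+e^{-L})^{m+n'}$. We have proved the following.

**Lemma 8.** *The equilibrium law of $(s,a)$ is within negligible total variation of $\nu$.*

### 6.2 Thermal Error

The middle spin of a ladder has no bias. Given the hidden layer, $y_i$ therefore has mean
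$$\tanh(\Delta u_i/2)=\tanh\big(\delta(z_i+\xi_i)\big),\qquad\delta:=\frac{\sqrt\chi}{6\rho\kappa L}.$$
Note that $\delta\rho L\le1/6$ and that $1/\delta$ is polynomially bounded in $\Gamma$ and $L$.

**Lemma 9.** *The mean $\mathbb E_\nu\tanh(\delta\xi_i)$ is negligible.*

*Proof.* We use the identity
$$\tanh x=\int_0^\infty\frac{\sin\omega x}{\sinh(\pi\omega/2)}\,d\omega.$$
Let $I(\omega)=\mathbb E_\nu\sin(\omega\delta\xi_i)$. The range $\omega>L$ contributes negligibly to the integral.

For $\omega\le L$, put $\theta_j=\omega\delta K'_{ij}$, so that $|\theta_j|\le1/6$. By (5) and independence, $\mathbb E_\nu e^{\mathrm i\omega\delta\xi_i}$ differs negligibly from
$$\prod_je^{-9\alpha^2\theta_j^2/2}\,(\cos\theta_j+\mathrm it_j\sin\theta_j)\,e^{-\mathrm it_j\theta_j}.$$
This product has modulus at most one. Its argument is $\sum_j\Psi_{t_j}(\theta_j)$, where
$$\Psi_t(\theta)=\arctan(t\tan\theta)-t\theta.$$

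The function $\Psi_t$ is odd and has no linear term. It is analytic and bounded by $2$ on the complex disc $|\theta|\le1/2$, so its $l$th Taylor coefficient is at most $2^{l+1}$ in modulus. The $R$ copies of one neuron share the same value of $t$, and their angles are proportional to $\gamma$. By Lemma 1, all terms of degree less than $R$ cancel. The remaining argument is $O(n'3^{-R})$.

Thus $|I(\omega)|\le\eta$ on $[0,L]$ for a negligible $\eta$. By (7), we also have $|I(\omega)|\le\omega\delta\,\mathbb E_\nu|\xi_i|\le\omega$. Hence $|I(\omega)|\le\sqrt{\eta\omega}$ on this range, which contributes $O(\sqrt\eta)$ to the integral. ∎

### 6.3 Stochastic Error

The following mixing estimate is proved in Appendix B.

**Lemma 10.** *Let $T_0=\lceil8\chi L\rceil+1$. For every input and initial state, the law after $T_0$ sweeps is within negligible total variation of $\pi$.*

Take
$$G_b=T_0,\qquad G=T_0G_1,\qquad G_1=\left\lceil\frac{128\rho^2L^3\kappa^2}{\chi^2\varepsilon^2}\right\rceil.$$
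These have the orders stated in Theorem 3. Consider an output with $z_i\ge\varepsilon$; the case $z_i\le-\varepsilon$ is symmetric.

Let $\bar\xi$ be $\xi_i$ clipped to $[-\rho L,\rho L]$, and put $W=\tanh(\delta(\varepsilon+\bar\xi))$. The argument of $\tanh$ has modulus at most $2\delta\rho L\le1/3$, where $\tanh'>0.89$. By (7) and Lemma 9,
$$\mathbb E_\nu W\ge\delta\varepsilon/2.$$

Split the retained sweeps into $T_0$ residue classes modulo $T_0$. By Lemmas 8 and 10 and the Markov property, the $G_1$ values of $(s,a)$ in one class are within negligible total variation of independent samples from $\nu$. For independent samples, Hoeffding's inequality bounds the probability that $W$ averages at most $\delta\varepsilon/4$ by
$$\exp\Big(-\frac{G_1\varepsilon^2}{128\rho^2L^2}\Big)\le e^{-L}.$$

The probability that clipping occurs in any retained sweep is negligible. Without clipping, the conditional mean of $y_i$ is at least $W$. A union bound over the classes shows that these conditional means average more than $\delta\varepsilon/4$, except with negligible probability.

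The differences between $y_i$ and its conditional mean are martingale differences, each with conditional range $2$. By the Azuma–Hoeffding inequality, their average is at most $-\delta\varepsilon/4$ with probability at most $e^{-G\delta^2\varepsilon^2/32}$. This is negligible because $G\delta^2\varepsilon^2\ge L^2$.

Hence $S_i>0$ except with negligible probability. A union bound over the outputs completes the proof of Theorem 3. ∎

## 7 What Does This Mean for Hardware?

### 7.1 One-Way Couplings

Suppose the hardware lets outputs read hidden spins without acting back on them. Use only the copies of Section 3.1, resample them independently in each sweep, and give the outputs the fields $\delta(K's+c)$ with $\delta=1/(6\rho L)$. The arguments of Sections 6.2 and 6.3 apply with $\alpha=0$ and independent sweeps. They give the correct signs in $\tilde O(1/\varepsilon^2)$ sweeps for every $\kappa$.

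For small margins, Theorem 4 therefore separates symmetric from one-way hardware by the square root of the fan-out, up to logarithmic factors. The chip described in [3] allows the two directions of an edge to be set separately, although its compiler uses symmetric couplings. Our bound gives a quantitative reason to use that freedom.

### 7.2 Convolutional Structure

The completion in Section 3.2 can be made local. Suppose $K'=\sum_{k=1}^9C_k\otimes Z_k$ is a periodic, stride-one $3\times3$ convolution, with distinct shifts $Z_k$. Take a $9\times9$ orthogonal matrix $E$ whose first row is constantly $1/3$.

The convolutions $K^{(l)}=3\sum_kE_{lk}C_k\otimes Z_k$ satisfy
$$K^{(1)}=K',\qquad\sum_lK^{(l)\top}K^{(l)}=9\sum_kC_k^\top C_k\otimes I\preceq9\rho^2\kappa^2I.$$
The inequality holds because $\sum_kC_k^\top C_k$ is a diagonal block of $K'^\top K'$. One further $1\times1$ convolution makes it an equality.

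Stacking these convolutions and dividing by $3\rho\kappa$ gives an isometry with the original stencil. The unread outputs at a pixel have root mean square at most $3$ when applied to $t$, so a random rotation of channels replaces $O$. Theorem 3 then holds with $3\kappa$ in place of $\kappa$.

### 7.3 Limitations

Our results concern exponents for one block. The logarithmic factors are large, the weights are real numbers, and the ladders grow like $\sqrt\chi$. We do not claim a practical speedup for the trained models in [1].

Proposition 5 concerns the temperature gradient applied to a fixed block. The training procedure in [1] changes the block and may avoid hard cases. Theorem 4 allows arbitrary couplings, but it requires equilibrium, limited gain, and average-and-sign readout. It does not constrain machines read during a transient.

## 8 Conclusion

For small margins, logarithmic gain and bounded pre-activations, the worst-case cost of a Boltzmann-average block is $\kappa/\varepsilon^2$ sweeps, up to logarithmic factors. The temperature gradient can lose a further factor $\kappa/\varepsilon$, and widening the two layers recovers that loss up to logarithmic factors. It remains open to find the optimal cost for each individual matrix $K$, and to decide whether the optimum can be reached with only polylogarithmic widening.

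## Appendix A: Multipliers and Ladders

### A.1 Proof of Lemma 1

Let $\tau(x)=2x/(1+x^2)$, and let $F$ be the Taylor polynomial of degree $R-1$ of $\exp(-\tau(x)/(2R))$. Up to this degree, the absolute values of the coefficients of $\tau$ sum to $R$. Hence $|F-1|\le e^{1/2}-1<1$ on the unit circle, and $\operatorname{Re}F>0$ there.

The polynomial $P(x)=F(x)+x^{2R}F(1/x)$ is monic of degree $2R$, and
$$e^{-\mathrm iR\theta}P(e^{\mathrm i\theta})=2\operatorname{Re}\big(e^{-\mathrm iR\theta}F(e^{\mathrm i\theta})\big).$$
This real function alternates in sign at the points $\theta=k\pi/R$, $0\le k\le R$. It therefore has $R$ distinct zeros $\theta_k\in(0,\pi)$, and
$$P(x)=\prod_k(1-2x\cos\theta_k+x^2)=(1+x^2)^R\prod_k(1-\tau(x)\cos\theta_k).$$

On the other hand, $P(x)=\exp(-\tau(x)/(2R))+O(x^R)$. Take logarithms and keep the parts that are odd in $x$:
$$\sum_{l\text{ odd}}\frac{\tau^l}l\sum_k\cos^l\theta_k=\frac\tau{2R}+O(x^R).$$
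Since $\tau=2x+O(x^3)$, we may compare powers of $\tau$ below degree $R$. The choice $\gamma_k=2R\cos\theta_k$ has all the required properties. ∎

### A.2 Proof of Lemma 2

(a) Put $q=e^{-\Delta^2}$. A configuration whose positive spins form the set $J$ has weight $q^{\sum_{l\in J}l}$. If $|J|=k$, its value is $X=\Delta(k-r-\frac12)$. The $q$-binomial theorem gives
$$\sum_{|J|=k}q^{\sum_{l\in J}l}=q^{-rk+k(k-1)/2}\binom{2r+1}k_q\ \propto\ e^{-X^2/2}B(X),$$
where
$$B(X)=\prod_{i>k}(1-q^i)\prod_{i>2r+1-k}(1-q^i)\qquad(0\le k\le2r+1).$$
Set $B=0$ elsewhere. Successive ratios of $B$ equal $(1-q^{2r+1-k})/(1-q^{k+1})$. They decrease in $k$, so $B$ is log-concave.

If $|X|\le D+L$, both $k$ and $2r+1-k$ are at least $L^3$. Hence
$$1-B(X)\le\frac{2q^{L^3}}{1-q}\le4L^2e^{-L}.$$

(b) The upper bound follows from $B\le1$ and (5) with $\tau=0$. By (5) with $\tau=\pm L$, the Gaussian mass on $|X-u|>L$ is negligible. When $|u|\le D$, part (a) applies to all remaining terms.

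(c) Apply (5) to the lattice $\sqrt\omega\,\mathbb L$ and differentiate the logarithm twice, using Cauchy's estimate. This shows that every law $P_0\propto e^{u_0X-\omega X^2/2}$ on $\mathbb L$ has variance $1/\omega+O(e^{-L})$. Its mean takes every real value as $u_0$ varies. Choose $u_0$ so that this mean equals that of the law $P_1$ in the statement.

We use the standard two-crossing comparison [13]. The ratio $P_1/P_0$ is log-concave, so the lattice points where $P_1\ge P_0$ form an interval $[x_1,x_2]$. The two laws have equal masses and means, so
$$\operatorname{Var}_{P_1}X-\operatorname{Var}_{P_0}X=\sum_X\big(P_1(X)-P_0(X)\big)(X-x_1)(X-x_2)\le0.\qquad∎$$

## Appendix B: Mixing Time

We prove Lemma 10. The argument uses the finite ladders themselves, so it also covers states in which they saturate.

### B.1 Decoupling the Layers

Draw the spins from $\pi$, put $Y=b+Qv$, and let $\varphi$ be $Y$ plus an independent standard Gaussian vector. Since
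$$\tfrac12|Y|^2=\tfrac12|b|^2+b\cdot Qv+\tfrac12|v|^2,$$
conditioning on $\varphi$ cancels the interaction in (1). The output ladders and hidden neurons become mutually independent.

By Lemma 2(c) with $\omega=2$,
$$\operatorname{Var}(b_i\mid\varphi)\le\tfrac12+O(e^{-L}).$$

For some real $x$ depending on $\varphi$ and the input, neuron $j$ has conditional weight
$$B(a_j)\exp\big(-\tfrac12a_j^2-\tfrac12v_j^2+xv_j+h'_js_j\big).$$
Given $s_j$ as well, Lemma 2(c) applies to $a_j$ with $\omega=1+\alpha^2$ and linear coefficient $\alpha x-\alpha\beta s_j$.

The derivative of the mean of $a_j$ with respect to this coefficient is its variance. That variance times $\alpha^2$ lies in $[0,1]$. Changing $s_j$ from $-1$ to $1$ therefore changes the conditional mean of $v_j$ by an amount in $[0,2\beta]$. The law of total variance gives
$$\operatorname{Var}(v_j\mid\varphi)\le\frac{\alpha^2}{1+\alpha^2}+\beta^2+O(e^{-L})\le\frac12-\frac1{4\chi}+\frac1{9\chi}+O(e^{-L}).$$
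As $\frac14-\frac19>\frac18$ and $QQ^\top\preceq I$, for every $\varphi$ we obtain
$$\operatorname{Cov}(Y\mid\varphi)\preceq\vartheta I,\qquad\vartheta=1-\frac1{8\chi}.\tag{8}$$

### B.2 Entropy Contraction

Write $\operatorname{Ent}F=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$. Let $F$ be a probability density with respect to $\pi$, and put $\bar F(\varphi)=\mathbb E[F\mid\varphi]$.

The negative log-density of $\varphi$ has Hessian $I-\operatorname{Cov}(Y\mid\varphi)\succeq(1-\vartheta)I$. For a density with this Hessian bound, the Bakry–Émery theorem [14] states that
$$\operatorname{Ent}\bar F\le\frac1{2(1-\vartheta)}\,\mathbb E\frac{|\nabla\bar F|^2}{\bar F}.$$

The vector $\nabla\bar F/\bar F$ is the change in the conditional mean of $Y$ caused by reweighting with $F$. Shifting $\varphi$ tilts $Y$ exponentially, so (8) makes $Y$ conditionally sub-Gaussian with variance proxy $\vartheta$. The variational formula for entropy then gives
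$$|\nabla\bar F|^2/\bar F\le2\vartheta\operatorname{Ent}(F\mid\varphi).$$
Combining these inequalities with $\operatorname{Ent}F=\operatorname{Ent}\bar F+\mathbb E\operatorname{Ent}(F\mid\varphi)$ yields
$$\operatorname{Ent}\bar F\le\vartheta\operatorname{Ent}F.$$

After any sweep, the density $F$ of the chain with respect to $\pi$ depends only on the hidden layer. The next hidden update replaces it by $\mathbb E[F\mid\text{output layer}]$. The layers are independent given $\varphi$, so this equals $\mathbb E[\bar F(\varphi)\mid\text{output layer}]$. By Jensen's inequality its entropy is at most $\vartheta\operatorname{Ent}F$. The following output update does not increase entropy.

Finally, the conditional laws of the hidden layer given any two output configurations differ pointwise by a factor of at most $\exp(4\max|b\cdot Qv|)$. The relative entropy after the first sweep is therefore at most $4\max|b\cdot Qv|$, which is polynomial in $\Gamma$ and $L$. The next $T_0-1$ sweeps multiply it by at most $e^{-L}$. Pinsker's inequality completes the proof. ∎
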